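\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mat}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\iu}{\mathrm{i}}

\title{A Short Proof of the Variance Formula for TensorSRHT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
TensorSRHT approximates a polynomial kernel by multiplying randomized Hadamard
transforms of the input. Wacker, Kanagawa and Filippone found its exact variance,
for real and complex weights, by expanding fourth moments and computing
correlations between the entries of a permuted Hadamard matrix. We give a
self-contained proof that needs neither computation. First, we obtain the variance
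of a single feature from Pythagoras' theorem, which also proves their formula for
unstructured sketches. Second, we observe that the linear estimates in a Hadamard
block are exchangeable and have a constant sum, so that their covariance is the
solution of one linear equation. The formula follows for every degree and every
number of features, without the symmetry assumption on the weights. Third, we
deduce exactly when complex TensorSRHT has a smaller variance than real
TensorSRHT, a question which those authors left open.
\end{abstract}

\tableofcontents

\section{Introduction}

Random features replace a kernel by an inner product of short random vectors, and
so allow kernel methods to be run on large datasets. For the polynomial kernel
$(\mat{x}^\top\mat{y})^p$, \citet{Kar2012} take each feature to be a product of
$p$ independent random projections. \emph{TensorSRHT} \citep{Hamid2014,Ahle2020}
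draws the projections from a randomized Hadamard matrix. This makes the features
faster to compute, but it also makes them dependent.

\citet{Wacker2024} determined the exact effect of this dependence for a blockwise
version of TensorSRHT. Their main theorem (Section 4.2 of their paper) is a
closed-form variance for complex weights. It contains the real case (their Section
4.1) and rests on a variance formula for unstructured sketches (their Section 3.3).
The real case of degree one goes back to \citet[Theorem 3.3]{Choromanski2017}.
\citet{Wacker2023} give a formula of the same shape for the related ProductSRHT,
and \citet{Sharma2026} bound the variance of a complex version of TensorSketch.

The proof of \citet{Wacker2024} consists of three computations. The second moment
of one projection product is expanded as a fourfold sum and sorted into four index
patterns (their Appendix A.1). The expected product of four entries of a randomly
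permuted Hadamard matrix is found from conditional probabilities, following
\citet{Choromanski2017} (their Appendix B.1). Finally, the mixed moment of two
projection products is expanded as another fourfold sum with four patterns, and the
outcome is matched with the first computation (their Appendix B.2). We know of no
simpler published proof of the full theorem. Our contributions are the following.

\paragraph{One orthogonal decomposition.}
We write the error of a linear estimate as a sum of orthogonal terms and add their
variances. This replaces the first computation. The device is the decomposition of
\citet{Hoeffding1948}, and variances of such quadratic forms are familiar from
trace estimation with real \citep{Hutchinson1989} and complex \citep{Iitaka2004}
probes.

\paragraph{The covariance from a constant sum.}
We remove the second and third computations altogether. By Parseval's identity,
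the linear estimates in a block add up to a constant, and this determines their
covariance from their variance. The argument is the classical one for sampling
without replacement \citep[for which see][Chapter 2]{Cochran1977}. For real weights
and degree one, the link with sampling is known: the finite population factor
appears in \citet{Choromanski2017} and is identified as such by
\citet[Theorem 3.1]{Mukherjee2026}. Our point is that this argument accounts for
all the dependence in TensorSRHT, in every degree and for complex weights.

\paragraph{Real versus complex weights.}
\citet[Section 4.3]{Wacker2024} observed numerically that complex weights improve
TensorSRHT on nonnegative data, and left a theoretical characterization open. We
show that the criterion they found for Rademacher sketches holds for TensorSRHT too.

\medskip
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:sketches} treats
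unstructured sketches, and Section~\ref{sec:structured} treats TensorSRHT and the
comparison. The two variance formulas are proved in full in
Appendices~\ref{app:sketches} and~\ref{app:structured}, which use no result from
the works cited above.

\section{Preliminaries}
\label{sec:prelim}

We write $\overline{c}$ for the complex conjugate of $c$, and $\circ$ for the
entrywise product of vectors. The covariance of complex random variables $U,W$ is
$\E[U\overline{W}]-\E[U]\,\overline{\E[W]}$, and $\V[U]$ is the covariance of $U$
with itself.

Throughout, the degree $p\geq1$ and the inputs $\mat{x},\mat{y}\in\mathbb{R}^d$ are
fixed and arbitrary. We put $\mu:=\mat{x}^\top\mat{y}$, so that the kernel value is
$\mu^p$, and
\[
\alpha:=\sum_{t\neq u}x_t^2y_u^2=\|\mat{x}\|^2\|\mat{y}\|^2-\sum_t x_t^2y_t^2,
\qquad
\beta:=\sum_{t\neq u}x_ty_tx_uy_u=\mu^2-\sum_t x_t^2y_t^2,
\]
where the sums over $t\neq u$ run over ordered pairs. A weight vector
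$\mat{s}\in\mathbb{C}^d$ gives the \emph{linear estimate}
\[
Q(\mat{s}):=(\mat{s}^\top\mat{x})\,\overline{(\mat{s}^\top\mat{y})}
\]
of $\mu$. Each kernel approximation below is an average of products of $p$ linear
estimates.

\section{Polynomial Sketches}
\label{sec:sketches}

We begin with a single unstructured feature. Let $\mat{z}=(z_1,\dots,z_d)^\top$
have independent complex entries with finite fourth moments such that, for some
$q\in[0,1]$,
\begin{equation}\label{eq:moments}
\E[z_t]=0,\qquad \E[|z_t|^2]=1,\qquad \E[z_t^2]=2q-1\qquad(t=1,\dots,d).
\end{equation}
For $z_t=a+\iu b$, the last two conditions say that $\E[a^2]=q$, $\E[b^2]=1-q$ and
$\E[ab]=0$. Real Rademacher and Gaussian weights have $q=1$, and their complex
versions have $q=1/2$. The next theorem is proved in Appendix~\ref{app:sketches}.

\begin{theorem}[{\citealp[Section 3.3]{Wacker2024}}]\label{thm:single}
Let $\mat{z}_1,\dots,\mat{z}_p$ be independent copies of $\mat{z}$. Then
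$\prod_{i=1}^pQ(\mat{z}_i)$ has mean $\mu^p$ and variance $(\mu^2+v)^p-\mu^{2p}$,
where
\begin{equation}\label{eq:v}
v:=\sum_{t=1}^d\bigl(\E[|z_t|^4]-1\bigr)x_t^2y_t^2+\alpha+(2q-1)^2\beta .
\end{equation}
\end{theorem}

\paragraph{The hypotheses.}
In place of $\E[z_t]=0$, the original statement assumes i.i.d.\ entries with
$\E[\mat{z}\overline{\mat{z}}^\top]=\mat{I}_d$. For $d\geq2$ this gives
$|\E[z_t]|^2=\E[z_1\overline{z_2}]=0$, and for $d=1$ our proof does not use the
mean of $z_1$. The original statement is therefore covered.

\paragraph{Weights of modulus one.}
If $|z_t|=1$, the first sum in \eqref{eq:v} vanishes. We denote the resulting
variances in degrees $1$ and $p$ by
\begin{equation}\label{eq:Vq}
V_q^{(1)}:=\alpha+(2q-1)^2\beta,
\qquad
V_q^{(p)}:=\bigl(\mu^2+V_q^{(1)}\bigr)^p-\mu^{2p}.
\end{equation}

\section{Structured Polynomial Sketches}
\label{sec:structured}

We recall the construction in Section~\ref{sec:construction}, state the main
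theorem in Section~\ref{sec:variance}, and compare real and complex weights in
Section~\ref{sec:compare}.

\subsection{Real and Complex TensorSRHT}
\label{sec:construction}

Let $d\geq2$ be a power of two, padding the inputs with zeros if necessary. Let
$\mat{H}\in\{1,-1\}^{d\times d}$ be a Hadamard matrix, so that
$\mat{H}\mat{H}^\top=d\mat{I}_d$, and call its columns $\mat{h}_1,\dots,\mat{h}_d$.
Let $\mat{z}$ have independent entries of modulus one that satisfy
\eqref{eq:moments}. Entries uniform on $\{1,-1\}$ give the real sketch ($q=1$).
Entries uniform on $\{1,-1,\iu,-\iu\}$ or on the unit circle give $q=1/2$.

The features come in blocks of $d$ \citep[Algorithm 1]{Wacker2024}. For each block
$b$ and each factor $i=1,\dots,p$, draw a copy $\mat{z}_i^b$ of $\mat{z}$ and a
uniformly random permutation $\pi_i^b$ of $\{1,\dots,d\}$, all independently. Set
\[
\mat{s}_{i,\ell}^b:=\mat{z}_i^b\circ\mat{h}_{\pi_i^b(\ell)}\qquad(\ell=1,\dots,d).
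\]
Given $D\geq1$, let $I$ consist of the first $D$ pairs $(b,\ell)$ in lexicographic
order. The feature map $\Phi(\mat{x})\in\mathbb{C}^D$ has the entries
$D^{-1/2}\prod_{i=1}^p(\mat{s}_{i,\ell}^b)^\top\mat{x}$ for $(b,\ell)\in I$, and
the approximate kernel is
\begin{equation}\label{eq:khat}
\hat{k}(\mat{x},\mat{y}):=\Phi(\mat{x})^\top\overline{\Phi(\mat{y})}
=\frac1D\sum_{(b,\ell)\in I}\ \prod_{i=1}^pQ(\mat{s}_{i,\ell}^b).
\end{equation}
The number of ordered pairs of distinct features that share a block is
\[
c(D,d):=\lfloor D/d\rfloor\,d(d-1)+\mathrm{mod}(D,d)\bigl(\mathrm{mod}(D,d)-1\bigr).
\]

\subsection{Variance of TensorSRHT}
\label{sec:variance}

The main theorem covers real and complex weights at once. Its proof is in
Appendix~\ref{app:structured}.

\begin{theorem}[{\citealp[Sections 4.1 and 4.2]{Wacker2024}}]\label{thm:main}
The approximate kernel \eqref{eq:khat} has mean $\mu^p$ and variance
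\begin{equation}\label{eq:main}
\V[\hat{k}(\mat{x},\mat{y})]
=\frac{V_q^{(p)}}{D}
-\frac{c(D,d)}{D^2}\left[\mu^{2p}-\left(\mu^2-\frac{V_q^{(1)}}{d-1}\right)^{p}\right].
\end{equation}
\end{theorem}

The original statement also asks that the entries of $\mat{z}$ be identically and
symmetrically distributed. Neither condition is needed.

\begin{remark}
Each factor must have its own permutation. This is how Algorithm 1 of
\citet{Wacker2024} proceeds and what their proof uses, although their notation
suppresses the index $i$. To see that it matters, take real weights, $p=2$,
$D=d=4$ and $\mat{x}=\mat{y}=(1,1,0,0)^\top/\sqrt2$. In factor $i$, two fixed
columns of $\mat{H}$ give the linear estimate $1+\varepsilon_i$ and the other two
give $1-\varepsilon_i$, where $\varepsilon_1,\varepsilon_2$ are independent uniform
signs. A shared permutation would give $\hat{k}=1+\varepsilon_1\varepsilon_2$, of
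variance $1$, whereas \eqref{eq:main} equals $1/3$.
\end{remark}

\subsection{Comparing Real and Complex Weights}
\label{sec:compare}

Let $\hat{k}_{\mathcal{R}}$ and $\hat{k}_{\mathcal{C}}$ denote \eqref{eq:khat} for
$q=1$ and $q=1/2$, with the same number $D$ of features. A change of $q$ can move
the two terms of \eqref{eq:main} in opposite directions. Collecting powers of
$V_q^{(1)}$ shows that the second term never outweighs the first.

\begin{corollary}\label{cor:compare}
Suppose that $d$ divides $D$ and that either (i) $p=1$, or (ii) $d=2$, $p$ is odd
and $\mu=0$. Then $\V[\hat{k}_{\mathcal{R}}]=\V[\hat{k}_{\mathcal{C}}]=0$. In all
other cases,
\[
\operatorname{sign}\bigl(\V[\hat{k}_{\mathcal{R}}]-\V[\hat{k}_{\mathcal{C}}]\bigr)
=\operatorname{sign}(\beta).
\]
In particular, $\V[\hat{k}_{\mathcal{C}}]\leq\V[\hat{k}_{\mathcal{R}}]$ for all $p$
and $D$ whenever $\mat{x}$ and $\mat{y}$ have nonnegative entries.
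\end{corollary}

\begin{proof}
By \eqref{eq:Vq} and the binomial theorem, \eqref{eq:main} equals $F(V_q^{(1)})$,
where
\[
F(w):=\frac1D\sum_{n=1}^p\binom{p}{n}\mu^{2(p-n)}\gamma_n w^n,
\qquad
\gamma_n:=1+\frac{c(D,d)}{D}\left(\frac{-1}{d-1}\right)^{n}.
\]
A feature shares its block with at most $d-1$ others, so $c(D,d)\leq D(d-1)$, with
equality exactly when $d$ divides $D$. Hence $\gamma_n\geq0$, with equality exactly
when $d$ divides $D$, $n$ is odd and $(d-1)^{n-1}=1$. Inspecting the coefficients
of $w^p$ and, if $p\geq3$, of $w^2$, we see that $F$ can vanish identically only in
the listed cases, and in those cases it does. Otherwise $F$ is strictly increasing
on $[0,\infty)$. The variances $V_1^{(1)}$ and $V_{1/2}^{(1)}$ lie in this
interval, and $V_1^{(1)}-V_{1/2}^{(1)}=\beta$.
\end{proof}

Matching up $p$ lists by independent permutations is also the design of lattice
and Latin hypercube sampling \citep{Patterson1954,McKay1979,Owen1994}, and powers
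of $-1/(d-1)$ occur in the variance formulas of that literature for the same reason.

\section{Conclusion}

The variance of TensorSRHT is determined by the mean and variance of one linear
estimate. The constant sum within a block supplies the covariance, and independence
of the factors raises the moments to the power $p$. No correlations between
Hadamard entries need to be computed. The resulting variance is a nondecreasing
function of the variance of one linear estimate, so the choice between real and
complex weights can be made by looking at degree one.

\appendix

\section{Proofs for Section~\ref{sec:sketches}}
\label{app:sketches}

\subsection{Proof of Theorem~\ref{thm:single}}

We have
\[
Q(\mat{z})-\mu
=\sum_t\bigl(|z_t|^2-1\bigr)x_ty_t
+\sum_{t<u}\bigl(z_t\overline{z_u}\,x_ty_u+\overline{z_t}z_u\,x_uy_t\bigr).
\]
Each summand involves its own set of coordinates, $\{t\}$ or $\{t,u\}$, and by
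\eqref{eq:moments} it averages to zero over any one of them. Thus
$\E[Q(\mat{z})]=\mu$. Two different summands are orthogonal, because some
coordinate occurs in only one of them and we may average over it first. Their
variances therefore add. Since $\E[z_t^2\,\overline{z_u}^{\,2}]=(2q-1)^2$ for
$t\neq u$,
\[
\V[Q(\mat{z})]
=\sum_t\bigl(\E[|z_t|^4]-1\bigr)x_t^2y_t^2
+\sum_{t<u}\bigl(x_t^2y_u^2+x_u^2y_t^2+2(2q-1)^2x_ty_tx_uy_u\bigr)=v .
\]
A product of $p$ independent copies of $Q(\mat{z})$ then has mean $\mu^p$ and
second absolute moment $(\mu^2+v)^p$. \qed

\section{Proofs for Section~\ref{sec:structured}}
\label{app:structured}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix a block and a factor, drop their indices, and let
$X_\ell:=Q(\mat{z}\circ\mat{h}_{\pi(\ell)})$ for all $\ell=1,\dots,d$, whether or
not the $\ell$-th feature is kept. Changing the signs of entries of $\mat{z}$
preserves \eqref{eq:moments}. So Theorem~\ref{thm:single} in degree one, applied
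conditionally on $\pi$, gives $\E[X_\ell]=\mu$ and
$\E[|X_\ell|^2]=\mu^2+V_q^{(1)}$. Because $\mat{H}\mat{H}^\top=d\mat{I}_d$ and
$|z_t|=1$,
\begin{equation}\label{eq:sum}
X_1+\dots+X_d
=(\mat{z}\circ\mat{x})^\top\mat{H}\mat{H}^\top\,\overline{(\mat{z}\circ\mat{y})}
=d\mu .
\end{equation}
As $\pi$ is uniform and independent of $\mat{z}$, the moment
$r:=\E[X_\ell\overline{X_m}]$ is the same for all $\ell\neq m$. Multiplying
\eqref{eq:sum} by $\overline{X_1}$ and taking expectations gives
\[
\mu^2+V_q^{(1)}+(d-1)\,r=d\mu^2,
\qquad\text{that is,}\qquad
r=\mu^2-\frac{V_q^{(1)}}{d-1}.
\]

The $p$ factors are independent. Hence each of the $D$ products in \eqref{eq:khat}
has mean $\mu^p$ and variance $V_q^{(p)}$, and two products in the same block have
covariance $r^p-\mu^{2p}$. Products in different blocks are independent. Therefore
\[
D^2\,\V[\hat{k}(\mat{x},\mat{y})]=D\,V_q^{(p)}+c(D,d)\,\bigl(r^p-\mu^{2p}\bigr),
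\]
which is \eqref{eq:main}. \qed

\end{document}
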